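# The Cost of Latency in Cloud Pricing: Partitioning Is Within a Constant Factor of Every Non-Preemptive $d$-Choice Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud service provider (CSP) that sells several service level agreements (SLAs) can give each SLA its own servers, or let the SLAs share them. We bound what sharing can gain. Servers are identical, arrivals are Poisson, and all jobs have the same runtime distribution, of finite variance. Each job runs without preemption on one of at most $d$ candidate servers, drawn independently of the past from a distribution chosen by the CSP. The online scheduler is otherwise arbitrary. If SLA $l$ has arrival rate $\Lambda_l$ and promises mean waiting time $\varphi_l$, we prove that at large scale the least possible number of servers is
$$\Theta\Big(\sum\nolimits_l \Lambda_l\big(1+\varphi_l^{-1/(2^d-1)}\big)\Big),$$
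with constants that depend only on the runtime distribution. A partitioned system attains this order. For exponential runtimes unknown to the scheduler, it asymptotically needs at most three times the optimal number of servers and earns at least a third of the optimal posted-price revenue, for every $d$ and every number of SLAs. For $d=1$ and $L$ SLAs, the exact worst-case factor is $4/3-1/(3L^2)$.

## 1 Introduction

### 1.1 Motivation

Wu and De Pellegrini [1] proposed a QoS-differentiated architecture in which a CSP posts a menu of waiting times and prices. It splits its servers into one subsystem per SLA, and each subsystem uses a dispatching policy such as Random or Power of Two Choices (PTC). They optimize prices and capacities within this design, and their experiments show large gains over usage-based pricing. This leaves two questions about the design itself.

**i) Sharing.** A subsystem with a strict SLA is idle most of the time. A CSP could lend its servers to delay-tolerant jobs, use priorities, let subsystems overlap, or change their roles over time. How much does partitioning give up, and does the loss grow with the number of SLAs?

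**ii) The cost of latency.** The gains in [1] arise because short waits force low utilization under the chosen dispatching policy. How much of this idleness is unavoidable?

Both questions require a lower bound that holds for all architectures. Some limit on flexibility is needed to make them meaningful, since a large central queue has almost no waiting at any fixed utilization below one. We limit the number $d$ of servers on which a job may run. This may be the number of servers that a dispatcher probes, or the number that hold the job's data.

### 1.2 Main Results

**(i) Model Overview** (Sections 3 and 4). The CSP chooses, for each SLA, any distribution over sets of at most $d$ servers. Each job draws its candidate set independently from that distribution. The scheduler sees the whole system and may hold jobs back or leave servers idle, but cannot preempt. Arrivals are Poisson, and runtimes have a common distribution of finite variance. Throughout,
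$$\nu=\frac1{2^d-1}.$$

**(ii) Capacity Planning** (Section 5). Up to constants depending only on the runtime distribution, a unit of load with waiting time $\varphi$ costs $1+\varphi^{-\nu}$ servers, and *these costs add over the SLAs*. This holds even if the scheduler knows runtimes in advance (Theorem 5.2). When it does not, we obtain small constants:

- For exponential runtimes, partitioning loses a factor of at most $3$, for every $d$ (Theorem 5.1).
- For $d=1$ and general runtimes, the exact worst-case loss is $4/3-1/(3L^2)$ (Theorem 5.3).

The lower bounds hold for every finite system. The matching constructions are asymptotic in the number of servers.

Additivity is the main difficulty. A single-class lower bound, applied to each SLA in turn, gives only the largest term of the sum. It does not exclude that one reserve of idle servers protects many SLAs at once. We exclude this with a potential function that charges each job for the harm its placement does to all SLAs.

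**(iii) Revenue Maximization** (Section 6). The same factors bound the revenue lost by partitioning, for arbitrary non-increasing utilities (Theorem 6.1). We also bound the gain of QoS differentiation over usage-based pricing with waiting time $\varphi_0$. For exponential runtimes unknown to the scheduler, and utilities of the product form used in the experiments of [1], the largest possible gain is a factor $\Theta(1+\varphi_0^{-\nu})$ (Theorem 6.2).

## 2 Related Works

**Partitioning and Priorities.** The closest work is by Wu, De Pellegrini and Casale [2]. They compare separate subsystems with one shared design, in which all servers receive the same mix of jobs and use non-preemptive priorities. In their market model, separation is better. Our benchmark contains both designs, their hybrids, and state-dependent dispatching. Selling separate parts of a resource at different prices goes back to Paris Metro pricing [3], whose viability under given congestion functions is studied in [4].

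**Multiple Choices.** Uniform sampling is analyzed in [5]. Vöcking [7] showed that asymmetry helps, and [8] carries this over to queues. The dispatching policy that we use inside a subsystem is the multilevel hash table of Broder and Karlin [9], with a queue at its last level. The repeated squaring of overflow from level to level is known from that setting. Kanizo, Hay and Keslassy [10] give upper and lower bounds on overflow in hash tables with deletions. Our contribution is the lower bound showing that separate copies of this policy compete with every shared system.

**Lower Bounds.** Gamarnik, Tsitsiklis and Zubeldia [11] prove that delay stays bounded away from zero for symmetric dispatchers with limited memory and messages. Goldsztajn and Ferragut [12] bound queue-length tails under shortest-queue routing on graphs of limited flexibility. Bansal et al. [13] study the maximum load when each item has two choices on an arbitrary graph. These results do not concern several delay classes. To our knowledge, the additive bound and the resulting guarantees for partitioning are new.

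**Techniques.** Potential functions are a standard way to bound achievable performance [15]. Section 5.2 adapts the layered lower-bound argument of [6], [7] to weighted classes. Section 5.3 rests on the classical conservation inequalities [14].

## 3 System Description

### 3.1 The Service and Pricing Model

**SLAs.** The CSP has $m$ identical servers and offers $L$ SLAs. SLA $l$ has price $\theta_l$ per unit of work and guarantees a mean waiting time of at most $\varphi_l>0$. Its accepted jobs form a Poisson process of rate $\Lambda_l$, independently of the other SLAs. Runtimes are independent copies of a positive variable $S$ with
$$\mathbb E S=1,\qquad R:=\mathbb E S^2/2<\infty .$$
For exponential runtimes, $R=1$.

**User's choice.** There are $K$ users. User $i$ submits jobs at rate $mh_i$ and has a non-increasing utility $\mathcal U_i(\varphi)$ per unit of work. It picks an SLA maximizing $\mathcal U_i(\varphi_l)-\theta_l$, or leaves with surplus zero. Ties are resolved in favor of the CSP. As in [1], the CSP may accept any fraction of the jobs submitted under each SLA, by independent thinning, without affecting the users' choices.

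### 3.2 Architectures

**Definition 3.1.** A *$d$-choice architecture* consists of the following.

1. For each SLA, a distribution over nonempty sets of at most $d$ servers. Each job draws its *candidate set* from this distribution, independently of the past.
2. A scheduler that decides when, and on which candidate, each job starts. It may randomize and use the entire history, but does not know future arrivals. A server runs one job at a time, without preemption.

The architecture is *blind* if the scheduler has no advance information on runtimes. Otherwise, it may learn a runtime when the job arrives. The architecture is *partitioned* if no server is a candidate for two different SLAs.

All systems are considered in steady state. By Little's law, the mean number of busy servers is $\sum_l\Lambda_l$. If SLA $l$ is met, the mean number of its waiting jobs is at most $\Lambda_l\varphi_l$.

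A *type* $e$ is an SLA together with a candidate set that it draws with positive probability. We write $\lambda_e$ for the arrival rate of the type and also use $e$ for its set of servers. A quantity defined for SLA $l$ may be indexed by any type of that SLA.

### 3.3 Job Assignment

**Definition 3.2.** Let $\boldsymbol n=(n_1,\dots,n_d)$ be positive. A *cascade* for arrival rate $\Lambda$ has $d$ disjoint layers, where layer $k$ has $\lceil\Lambda n_k\rceil$ servers. A job draws one candidate from each layer, uniformly and independently. It starts on its first idle candidate among layers $1,\dots,d-1$. If there is none, it joins a first-come-first-served queue at its candidate in layer $d$.

For $d=1$ this is the Random policy. Define
$$q_0=1,\qquad q_k=\frac{q_{k-1}^2}{n_k+q_{k-1}}\quad(1\le k<d),\qquad W(\boldsymbol n)=\frac{R\,q_{d-1}^2}{n_d-q_{d-1}},\tag{1}$$
where we require $n_d>q_{d-1}$. Here $q_k$ is the limiting fraction of jobs that pass layer $k$.

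**Lemma 3.1.** *If runtimes are exponential, or if $n_d>1$, the mean waiting time of the cascade tends to $W(\boldsymbol n)$ as $\Lambda\to\infty$.*

The number of servers per unit of load is described by
$$c_d(\varphi)=\inf\Big\{\sum\nolimits_k n_k:\ W(\boldsymbol n)\le\varphi\Big\}.$$
In particular, $c_1(\varphi)=1+R/\varphi$.

**Lemma 3.2.** *For every $\varphi>0$ there is an $\boldsymbol n$ with $n_d>1$, $W(\boldsymbol n)<\varphi$ and $\sum_k n_k\le 1+4(R/\varphi)^\nu$.*

Proofs omitted from the text are given in the appendix.

## 4 Goals and Problem Formulation

**Problem 1 (capacity planning).** Given $d$, the rates $\Lambda_l$ and the waiting times $\varphi_l$, find the least $m$ for which a $d$-choice architecture meets all SLAs.

For the pricing problem, fix a shortest permitted waiting time $\varphi_0>0$ and allow menus of at most $L$ SLAs.

**Problem 2 (revenue maximization).** Choose a menu, the accepted rates and a $d$-choice architecture on $m$ servers that meets the SLAs, so as to maximize $\sum_l\theta_l\Lambda_l$.

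Let $\mathcal V^{\rm all}$ be the supremum in Problem 2 over blind architectures. Let $\mathcal V^{\rm part}$ be the supremum over blind partitioned ones. Let $\mathcal V^{\rm use}$ be the supremum over blind architectures when only the waiting time $\varphi_0$ is offered, which is usage-based pricing.

The notation $o(1)$ refers to the limit in which the arrival rates and the number of servers grow proportionally, with all other parameters fixed.

## 5 Capacity Planning

### 5.1 Exponential Runtimes

We first show how much idle capacity the SLAs require together. Let $D=d\cdot\max\{1,d-1\}$.

**Lemma 5.1.** *Let runtimes be exponential. For each SLA choose $\gamma_l\ge0$, and define*
$$x_{l,0}=\gamma_l,\qquad x_{l,k}=\gamma_l+\frac k4\,x_{l,k-1}^2\quad(1\le k\le d).\tag{2}$$
*Every blind $d$-choice architecture that meets the SLAs satisfies*
$$m-\sum_l\Lambda_l\ \ge\ \sum_l\Lambda_l\big(\gamma_l-D\,x_{l,d}\,\varphi_l\big).\tag{3}$$

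*Proof.* Put $v_{l,k}=x_{l,k}^2/4$ and $w_l=x_{l,d}$. By induction, $x_{l,k}$ and $v_{l,k}$ are non-decreasing in $k$.

Let $B$ be the set of busy servers, and let $k_e=d-|e\setminus B|$. Define
$$F(B)=\sum_e\lambda_e\sum_{0\le k<k_e}v_{e,k}.$$
The cost of occupying an idle server $j$ is
$$g_j(B)=F(B\cup\{j\})-F(B)=\sum_{e\ni j}\lambda_e v_{e,k_e}.$$
A waiting job of type $e$ is charged
$$f_e(B)=\min\Big\{w_e,\ \min_{j\in e\setminus B}g_j(B)\Big\},$$
which equals $w_e$ if it has no idle candidate. Both $g_j$ and $f_e$ are non-decreasing in $B$. The potential is
$$\Phi=F(B)+\sum_{\text{waiting jobs}}f_e(B),$$
where $e$ is the type of the job. We examine the three kinds of events. A start that coincides with an arrival or a completion is treated as coming just after it.

*Starts.* Suppose that a job of type $e$ starts on server $j$. Then $F$ grows by $g_j(B)\ge f_e(B)$, the job's own charge disappears, and no other charge falls. So $\Phi$ does not decrease, whatever the scheduler does.

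*Arrivals.* Arrivals increase $\Phi$ at rate $\sum_e\lambda_ef_e$. We claim that
$$\sum_e\lambda_ef_e+(m-|B|)\ \ge\ \sum_e\lambda_ex_{e,k_e}.\tag{4}$$
If $f_e=w_e$, then $f_e\ge x_{e,k_e}$. Otherwise $\gamma_e>0$, and $f_e=g_{j(e)}>0$ for some idle candidate $j(e)$. The inequality of arithmetic and geometric means gives
$$f_e+\frac{v_{e,k_e}}{g_{j(e)}}\ \ge\ 2\sqrt{v_{e,k_e}}=x_{e,k_e}.$$
For each idle $j$, the terms $\lambda_ev_{e,k_e}/g_j$ with $j(e)=j$ sum to at most one, by the definition of $g_j$. Multiplying by $\lambda_e$ and summing over the types proves (4).

*Completions.* Each busy server completes at rate one. Since $|e\cap B|\le k_e$, completions decrease $F$ at rate at most
$$\sum_{e:\,k_e\ge1}\lambda_ek_ev_{e,k_e-1}=\sum_e\lambda_e(x_{e,k_e}-\gamma_e).\tag{5}$$

We next show that they decrease the charge of a waiting job of type $e$ at rate at most $Dw_e$. We may assume $w_e>0$. A completion at $i\in e\cap B$ removes at most $w_e$. For $0\le g'\le g$ with $g>0$, concavity gives
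$$\min\{w_e,g\}-\min\{w_e,g'\}\le w_e\,(g-g')/g .$$
Hence a completion at $i\in B\setminus e$ removes at most
$$w_e\sum_{j\in e\setminus B}\frac{g_j(B)-g_j(B\setminus\{i\})}{g_j(B)}.$$
Each summand in the definition of $g_j$ is affected by at most $d-1$ busy servers, and it stays nonnegative. Therefore
$$\sum_{i\in B}\big(g_j(B)-g_j(B\setminus\{i\})\big)\le(d-1)\,g_j(B).$$
The total rate of decrease is thus at most $\big(|e\cap B|+(d-1)|e\setminus B|\big)w_e\le Dw_e$.

*Balance.* Let $Q_l$ be the number of waiting jobs of SLA $l$. By (4), (5) and the last bound, arrivals and completions together change $\Phi$ at rate at least
$$\sum_l\Lambda_l\gamma_l-(m-|B|)-D\sum_lw_lQ_l .$$
The process $\Phi$ is stationary. It is integrable, because $F$ is bounded and $\mathbb EQ_l\le\Lambda_l\varphi_l$. Its expected change over a unit of time is therefore zero. Starts do not decrease it, so the displayed expression has non-positive mean. This gives (3). ∎

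The next lemma compares the right side of (3) with the cost of a cascade.

**Lemma 5.2.** *Let $R=1$. For every $\varphi>0$ there is a $\gamma\ge0$ such that the sequence (2) satisfies*
$$c_d(\varphi)\le3\,(1+\gamma-Dx_d\,\varphi).$$

*Proof.* For $y_0>0$ define $y_k=y_{k-1}+y_{k-1}^2/4$, so that $1+y_k=(1+y_{k-1}/2)^2$. Choose the layers successively as
$$n_k=\tfrac12q_{k-1}y_{k-1}\quad(k<d),\qquad n_d=q_{d-1}\big(1+\tfrac12y_{d-1}\big).$$
By (1), $q_k=q_{k-1}/(1+y_{k-1}/2)$ and $W(\boldsymbol n)=2q_{d-1}/y_{d-1}$. The latter is continuous in $y_0$, with limit $\infty$ at $0$ and limit $0$ at $\infty$. Choose $y_0$ so that it equals $\varphi$. Then
$$q_{k-1}(1+y_{k-1})=n_k+q_k(1+y_k)\quad(k<d),\qquad q_{d-1}(1+y_{d-1})=n_d+\tfrac14y_{d-1}^2\varphi .$$
Summing these identities gives
$$c_d(\varphi)\le\sum_kn_k=1+y_0-\tfrac14y_{d-1}^2\varphi.\tag{6}$$
If $y_0\le2$, take $\gamma=0$. Otherwise take $\gamma=(y_0-2)/3$. It remains to prove $y_{d-1}^2/4\ge3Dx_d$.

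We claim that $y_k\ge3\cdot2^kx_k+k+2$. This is an equality for $k=0$. Assume it for $k$ and put $b=3\cdot2^k$. Since $x_k\ge\gamma$ and $b\ge2(k+1)$,
$$y_{k+1}\ge bx_k+k+2+\tfrac14(bx_k+2)^2=2bx_k+\tfrac14b^2x_k^2+k+3\ge2bx_{k+1}+k+3 .$$
This proves the claim.

Now put $b=3\cdot2^{d-1}$. The claim yields
$$\tfrac14y_{d-1}^2\ge\tfrac14b^2x_{d-1}^2+\tfrac12b(d+1)\gamma .$$
We have $b^2\ge3d^3\ge3Dd$. We also have $b(d+1)/2\ge3D$: this is an equality for $d=1$, and follows from $2^{d-1}\ge2(d-1)$ for $d\ge2$. So the right side is at least $3D(\gamma+dx_{d-1}^2/4)=3Dx_d$. ∎

**Theorem 5.1.** *Let runtimes be exponential. Every blind $d$-choice architecture that meets the SLAs has*
$$m\ \ge\ \frac13\sum_l\Lambda_l\,c_d(\varphi_l).$$
*One cascade per SLA meets them with $(1+o(1))\sum_l\Lambda_lc_d(\varphi_l)$ servers.*

*Proof.* For each SLA, insert the $\gamma_l$ of Lemma 5.2 into (3). For the second statement, take layers that nearly attain $c_d(\varphi_l)$, enlarge the last layer slightly so that $W(\boldsymbol n)<\varphi_l$, and apply Lemma 3.1. ∎

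### 5.2 General Runtimes

We now allow general runtimes, which the scheduler may know on arrival. Fix $\tau>0$ such that
$$\kappa:=\tau\,\mathbb P(S\ge\tau)>0 .$$
By Markov's inequality, $\kappa\le1$.

**Theorem 5.2.** *Every $d$-choice architecture that meets the SLAs, blind or not, has*
$$m\ \ge\ \frac{\kappa^2}{321}\sum_l\Lambda_l\big(1+\varphi_l^{-\nu}\big).$$
*One cascade per SLA meets them with $(1+o(1))\sum_l\Lambda_l\big(1+4(R/\varphi_l)^\nu\big)$ servers.*

*Proof.* The second statement follows from Lemmas 3.1 and 3.2. For the first, put
$$z_l=\Big(\frac{\kappa}{16\varphi_l}\Big)^{\nu}.$$
Until the last paragraph, all sums and sets of types involve only SLAs with $z_l\ge4$.

*Stages.* Call a job *long* if its runtime is at least $\tau$. For $0\le k\le d$, set
$$\delta_k=2^{-k-2},\qquad t_k=\tau(1-2^{-k}),\qquad I_k=(t_k,\ t_k+\tau\delta_k].$$
Thus $t_{k+1}=t_k+2\tau\delta_k$. Given the history up to $t_k$, the expected number of long jobs of type $e$ arriving in $I_k$ is $\delta_ka_e$, where $a_e=\kappa\lambda_e$.

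Call a job arriving in $I_k$ *late* if it waits longer than $\tau\delta_k$. By Markov's inequality, the expected number of late jobs of SLA $l$ in $I_k$ is at most $\Lambda_l\varphi_l$.

Let $O_k$ be the set of servers on which a long job starts during $(0,t_k]$. Each of them stays busy until after time $\tau$. Define
$$E_k=\{e:|e\setminus O_k|\le d-k\},\qquad \xi_{l,k}=z_l^{2^k}2^{-2k-3},\qquad Y_k=\sum_{e\in E_k}a_e\xi_{e,k}.$$
Then $\xi_{l,k+1}=2^{2k+1}\xi_{l,k}^2\ge\xi_{l,k}$, since $z_l\ge4$. Put $M_{l,k}=\xi_{l,k}/\delta_k$. We will show that
$$\mathbb EY_k\le\mathbb EY_{k+1}+2^{-k-1}m+\sum_l\Lambda_l\varphi_lM_{l,k}\qquad(k<d),\tag{7}$$
$$\mathbb EY_d\le\sum_l\Lambda_l\varphi_lM_{l,d}.\tag{8}$$

*Proof of (8).* A job arriving in $I_d$ with type in $E_d$ finds all its candidates busy until after $\tau$, so it is late. Hence, for each SLA $l$, the expected sum of $\delta_da_e$ over its types in $E_d$ is at most $\Lambda_l\varphi_l$. Multiply by $M_{l,d}$ and sum.

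*Proof of (7).* Let $E'=\{e:|e\setminus O_k|=d-k\}$. Every type in $E_k\setminus E'$ belongs to $E_{k+1}$, where its weight is at least as large. It remains to account for $E'$.

Give each $e\in E'$ the mass $a_e\xi_{e,k+1}$. Spread this mass over the servers of $e\setminus O_k$ so as to minimize $\sum_jg_j^2$, where $g_j$ is the total mass on server $j$. This depends only on the history up to $t_k$. At a minimum, type $e$ uses only servers that attain
$$g_e:=\min_{j\in e\setminus O_k}g_j,$$
since otherwise a small transfer would lower the sum of squares. Hence $g_e>0$ and
$$\sum_{e\in E'}\frac{a_e\xi_{e,k+1}}{g_e}=|\{j:g_j>0\}|\le m.\tag{9}$$

If $j\in O_{k+1}\setminus O_k$, every type with mass on $j$ belongs to $E_{k+1}$. Therefore
$$Z:=\sum_{e\in E'\cap E_{k+1}}a_e\xi_{e,k+1}\ \ge\sum_{j\in O_{k+1}\setminus O_k}g_j .$$
Consider the long jobs that arrive in $I_k$ with types in $E'$ and are not late. They start on distinct servers of $O_{k+1}\setminus O_k$. Such a job of type $e$ contributes at least $\min\{g_e,M_{e,k}\}$ to the last sum. Counting all long arrivals and subtracting the late ones gives
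$$\mathbb EZ\ge\mathbb E\sum_{e\in E'}\delta_ka_e\min\{g_e,M_{e,k}\}-\sum_l\Lambda_l\varphi_lM_{l,k}.\tag{10}$$
For every $g>0$,
$$\delta_k\min\{g,M_{e,k}\}+2^{-k-1}\frac{\xi_{e,k+1}}g\ \ge\ \min\Big\{\xi_{e,k},\ 2\sqrt{2^{-2k-3}\xi_{e,k+1}}\Big\}=\xi_{e,k}.$$
Combining this with (9) and (10), we obtain
$$\mathbb EZ+2^{-k-1}m+\sum_l\Lambda_l\varphi_lM_{l,k}\ \ge\ \mathbb E\sum_{e\in E'}a_e\xi_{e,k},$$
which proves (7).

*Summation.* All types lie in $E_0$, so $Y_0=\kappa\sum_l\Lambda_lz_l/8$. Moreover,
$$\varphi_l\sum_{k=0}^dM_{l,k}=\varphi_l\sum_{k=0}^d2^{-k-1}z_l^{2^k}\le\varphi_lz_l^{2^d}=\frac{\kappa z_l}{16}.$$
Summing (7) over $k$ and using (8) gives $\kappa\sum_l\Lambda_lz_l\le16m$.

The SLAs with $z_l<4$ add at most $4m$ to the left side, because the total arrival rate is at most $m$. Since $\nu\le1$, we have $z_l\ge(\kappa/16)\varphi_l^{-\nu}$. Thus $\kappa^2\sum_l\Lambda_l\varphi_l^{-\nu}\le320m$, where the sum now runs over all SLAs. Adding $\kappa^2\sum_l\Lambda_l\le m$ completes the proof. ∎

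**Remark.** Uniform sampling does not attain this order for $d\ge2$. Let a subsystem have utilization $\rho$, and let the $d$ candidates be independent and uniform. By Jensen's inequality, all are busy with probability at least $\rho^d$. With exponential runtimes and a blind scheduler, this forces $\varphi\ge\rho^d/d$. For PTC, which commits each job on arrival, it forces $\varphi\ge\rho^2$. So PTC needs at least $\varphi^{-1/2}$ servers per unit of load, while the optimal order for two candidates is $\varphi^{-1/3}$.

### 5.3 One Candidate per Job

For $d=1$ we can find the exact constant. Let
$$\eta_L=\frac43-\frac1{3L^2}.$$
We use the classical conservation inequality [14], in a form that permits idling.

**Lemma 5.3.** *Consider one server of a blind $1$-choice architecture. Let SLA $l$ have arrival rate $\lambda_l$ and finite mean waiting time $W_l$ there, and let $\rho=\sum_l\lambda_l$. If a set $\mathcal A$ of SLAs has total rate $\sigma>0$ at this server, then $\sigma<1$ and*
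$$\sum_{l\in\mathcal A}\lambda_lW_l\ge\frac{\rho R\sigma}{1-\sigma}.$$

**Theorem 5.3.** *Every blind $1$-choice architecture that meets $L$ SLAs satisfies*
$$\sum_l\Lambda_lc_1(\varphi_l)\le\eta_L\,m .$$
*For every $L$ and every runtime distribution with $R<\infty$, the constant $\eta_L$ is best possible.*

Up to rounding, the left side is the number of servers in the partitioned Random architecture of [1]. Since $\eta_1=1$, no blind partitioned $1$-choice architecture uses fewer.

*Proof.* Fix a server that receives jobs, and order its SLAs so that $W_1\le W_2\le\cdots$. Put $\sigma_l=\lambda_1+\dots+\lambda_l$ and
$$W_l^*=\frac{\rho R}{(1-\sigma_{l-1})(1-\sigma_l)}.$$
These are the mean waiting times under non-preemptive priorities [16]. Telescoping gives $\sum_{i\le l}\lambda_iW_i^*=\rho R\sigma_l/(1-\sigma_l)$. By Lemma 5.3, all partial sums of $\lambda_l(W_l-W_l^*)$ are nonnegative. The numbers $W_l^{-2}$ are non-increasing, so convexity and summation by parts give
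$$\sum_l\lambda_l\Big(\frac1{W_l^*}-\frac1{W_l}\Big)\ge\sum_l\frac{\lambda_l(W_l-W_l^*)}{W_l^2}\ge0 .$$

Next, apply $3ab(a-b)=a^3-b^3-(a-b)^3$ with $a=1-\sigma_{l-1}$ and $b=1-\sigma_l$. Since $\sum_l\lambda_l^3\ge\rho^3/L^2$,
$$\sum_l\lambda_lc_1(W_l)\le\sum_l\lambda_lc_1(W_l^*)=\rho+\frac{1-(1-\rho)^3-\sum_l\lambda_l^3}{3\rho}\le1+\frac{\rho^2}3\Big(1-\frac1{L^2}\Big).\tag{11}$$
The right side is at most $\eta_L$. Sum over the servers. As $c_1$ is convex and decreasing, Jensen's inequality shows that SLA $l$ contributes at least $\Lambda_lc_1(\varphi_l)$ to the left side.

For sharpness, send each SLA to each server at rate $\rho/L$, use non-preemptive priorities, and set $\varphi_l=W_l^*$. Then (11) holds with equality. Let $\rho\uparrow1$. ∎

## 6 Revenue Maximization

### 6.1 The Loss from Partitioning

**Theorem 6.1.** *The following hold for every population of users with non-increasing utilities, and cascades attain the stated guarantees.*

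1. *For exponential runtimes and every $d$, $\ \mathcal V^{\rm part}\ge(1/3-o(1))\,\mathcal V^{\rm all}$.*
2. *For $d=1$ and general runtimes, $\ \mathcal V^{\rm part}\ge(1/\eta_L-o(1))\,\mathcal V^{\rm all}$, where $1/\eta_L>3/4$. The constant is best possible, even for utilities $\alpha_iu(\varphi)$ with $u$ positive, decreasing and convex.*
3. *For general runtimes and every $d$, $\ \mathcal V^{\rm part}$ is at least a fraction $\kappa^2/(1284\max\{1,R\})-o(1)$ of the revenue of any $d$-choice architecture, blind or not.*

*Proof.* In the three cases, define the pair $(C,\beta)$ to be
$$(c_d,\ 3),\qquad(c_1,\ \eta_L),\qquad\big(\varphi\mapsto1+4(R/\varphi)^\nu,\ \ 1284\max\{1,R\}/\kappa^2\big).$$
Let $P$ be the supremum of $\sum_l\theta_lr_l$ over menus and rates $r_l\ge0$, subject to two constraints: $r_l$ is at most the sum of the $h_i$ of users choosing SLA $l$, and $\sum_lr_lC(\varphi_l)\le1$. This value is finite and does not depend on $m$.

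By Theorems 5.1, 5.3 and 5.2 respectively, any feasible system satisfies $\sum_l\Lambda_lC(\varphi_l)\le\beta m$. The same menu with $r_l=\Lambda_l/(\beta m)$ is feasible for $P$. So the system earns at most $\beta mP$.

Conversely, take a nearly optimal solution for $P$ and accept the rates $(1-\epsilon)mr_l$. For large $m$, cascades meet its SLAs with at most $m$ servers. Hence $\mathcal V^{\rm part}\ge(1-o(1))mP$.

For sharpness in the second case, take $L$ users with $h_i=\rho/L$ and $\mathcal U_i=\alpha_ic_1$, where $1+\epsilon\ge\alpha_1>\dots>\alpha_L\ge1$. Use the priority system from the proof of Theorem 5.3, with $\varphi_l=W_l^*$ and $\varphi_0=\varphi_1$. Following the pricing rule of [1], set
$$\theta_L=\alpha_Lc_1(\varphi_L),\qquad\theta_l=\theta_{l+1}+\alpha_l\big(c_1(\varphi_l)-c_1(\varphi_{l+1})\big).$$
User $i$ weakly prefers SLA $l$ to SLA $l+1$ exactly when $i\le l$, and has nonnegative surplus under SLA $L$. Thus SLA $i$ is a best choice for user $i$. Since $\theta_l\ge c_1(\varphi_l)$, equality in (11) shows that the revenue is at least $m\big(1+\rho^2(1-L^{-2})/3\big)$.

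In a partitioned system, any purchased SLA has $\theta_l\le(1+\epsilon)c_1(\varphi_l)$. Theorem 5.3, applied to each subsystem, bounds the revenue by $(1+\epsilon)m$. Let $\epsilon\downarrow0$ and $\rho\uparrow1$. ∎

### 6.2 The Gain over Usage-Based Pricing

**Theorem 6.2.** *Let runtimes be exponential, and put $c=c_d(\varphi_0)$. Suppose that $\mathcal U_i=\alpha_iu$, where $u$ is positive and non-increasing and $\alpha_1>\dots>\alpha_K>0$. Then*
$$\mathcal V^{\rm all}\le(1+c+o(1))\,\mathcal V^{\rm use}.$$
*For some such population, $\mathcal V^{\rm all}\ge(c/3-o(1))\,\mathcal V^{\rm use}$. Moreover, $c=\Theta(1+\varphi_0^{-\nu})$ with absolute constants.*

*Proof.* Let $p_i=\alpha_iu(\varphi_0)$, let $H_i=h_1+\dots+h_i$, and put
$$G=\max_i\ p_i\min\{H_i,1/c\}.$$
A single cascade, selling at the maximizing price, gives $\mathcal V^{\rm use}\ge(1-o(1))mG$.

Consider any menu and any architecture. A user with $H_i\ge1/c$ pays at most $p_i\le cG$ per unit of work. The accepted load is at most $m$, so these users pay at most $cmG$ in total.

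The other users are $1,\dots,r$, and they satisfy $p_iH_i\le G$. We use the standard single-parameter argument [17]. Let $\pi_i$ be the price of the SLA that user $i$ chooses, and let $s_i=u(\varphi)/u(\varphi_0)\le1$, where $\varphi$ is its waiting time. Set both to zero if the user leaves, and put $s_{r+1}=\pi_{r+1}=0$. Optimality of the users' choices gives $s_i\ge s_{i+1}$ and $\pi_i-\pi_{i+1}\le p_i(s_i-s_{i+1})$. Hence
$$\sum_{i\le r}h_i\pi_i=\sum_{i\le r}H_i(\pi_i-\pi_{i+1})\le G\sum_{i\le r}(s_i-s_{i+1})\le G .$$
These users pay at most $mG$, which proves the first statement.

For the second, take one user with $h_1=1$ and utility identically one. Random dispatching with a long waiting time earns arbitrarily close to $m$. By Theorem 5.1, $\mathcal V^{\rm use}\le3m/c$.

Finally, Lemma 3.2 bounds $c$ from above. Theorem 5.2 with $\tau=1$, applied to a single cascade, bounds it from below. ∎

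## 7 Performance Evaluation

Table 1 lists the number of servers per unit of load at large scale, for exponential runtimes. Its first row uses the usage-based waiting time from the experiments of [1]. The cascade entries are upper bounds that can be checked by inserting the listed layers into (1). The PTC entries are the lower bound from the remark in Section 5.2.

**Table 1. Servers per unit of load.**

| $\varphi$ | Random | PTC | Cascade, $d=2$ | Cascade, $d=3$ |
|---|---|---|---|---|
| 0.033 | 31.3 | at least 5.5 | 5.15, layers (3, 2.15) | 2.96, layers (1.2, 1, 0.76) |
| 0.001 | 1001 | at least 31.6 | 18, layers (11.5, 6.5) | 5.76, layers (3, 1.75, 1.01) |

The value of QoS differentiation therefore depends strongly on $d$. Take $\varphi_0=0.033$ in the setting of Theorem 6.2. With one candidate per job, as in the experiments of [1], the revenue ratio can approach $31.3$. With three candidates, at large scale no menu and no blind architecture earns four times the best usage-based revenue.

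## 8 Concluding Remarks

For non-preemptive $d$-choice architectures, the server requirements of different SLAs add up to within a constant factor. A CSP can thus price each SLA against its own cost per unit of load and run it on separate servers. The resulting loss is bounded independently of $d$ and of the number of SLAs. We do not claim that the factor $3$ is sharp, and the exact factor for $d\ge2$ remains open.

Two limits of the model should be noted. First, policies that select candidates from memory, such as round robin or unrestricted Join-the-Idle-Queue, are not covered for bounded $d$. Second, the absence of preemption is necessary. Take $d=1$, exponential runtimes, preemptive priorities, and rates $\lambda_l=2^{l-L-2}$ at each server. A job of SLA $l$ then waits for a mean total time
$$\frac1{(1-\sigma_{l-1})(1-\sigma_l)}-1\le6\sigma_l\le12\lambda_l .$$
By Theorem 5.3, a blind partitioned $1$-choice architecture needs at least $L/12$ times as many servers to match these waiting times.

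## Appendix

*Proof of Lemma 3.1.* Let $m_k=\lceil\Lambda n_k\rceil$. For $k<d$, let $\beta_k(t)$ be the busy fraction of layer $k$. Jobs reach a given server of layer $k\le d$ with intensity
$$A_k(t)=\frac{\Lambda}{m_k}\prod_{i<k}\beta_i(t-)\ \le\ \frac1{n_k}.$$
The first $d-1$ layers have a steady state, which can be built layer by layer. Indeed, a server there is idle whenever the infinite-server queue of all jobs listing it as a candidate is empty.

Put $a_k=q_{k-1}/n_k$. For $k<d$, put $b_k=a_k/(1+a_k)=q_k/q_{k-1}$.

*The first $d-1$ layers.* We show by induction that $A_k\to a_k$ in probability in steady state. This is clear for $k=1$. Assume it for some $k<d$, and fix $T>0$ and two servers of layer $k$.

Realize their input streams by thinning independent Poisson processes. On $[-T,0]$ they then agree, runtimes included, with two independent Poisson streams of rate $a_k$, except with probability at most $2T\,\mathbb E|A_k-a_k|\to0$.

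The state of such a server at time $0$ is determined by its input on $[-T,0]$ under two conditions:

- any job running at time $-T$ ends by $-T/2$;
- the infinite-server queue fed by that input is empty at some time in $[-T/2,0]$.

The first fails with probability at most $\mathbb E(S-T/2)^+/n_k$. For a Poisson input, the second fails with probability tending to zero as $T\to\infty$. So the two servers are asymptotically independent stationary $M/G/1/1$ systems. Each is busy with limiting probability $b_k$. By symmetry, $\beta_k\to b_k$ in mean square, and hence $A_{k+1}\to a_{k+1}$.

*The last layer.* Write $A=A_d$ and $\rho=a_d<1$. Since $\mathbb EA\to\rho$, a server of the last layer has a stationary workload $V$ for large $\Lambda$. Brumelle's formula [18] states that mean workload equals the arrival rate times the mean of $S\cdot(\text{wait})+S^2/2$. Here it reads
$$\mathbb EV=\mathbb E[AV]+R\,\mathbb EA .$$
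We claim that $\mathbb EV<\infty$ and
$$\mathbb E\big[|A-\rho|\,V\big]=o(1+\mathbb EV).\tag{12}$$
Given the claim, $\mathbb EV\to R\rho/(1-\rho)$. The mean waiting time of a job is $(m_d/\Lambda)\,\mathbb E[AV]$, which then tends to $n_dR\rho^2/(1-\rho)=W(\boldsymbol n)$.

If $n_d>1$, then $V$ is stochastically dominated by the workload of an $M/G/1$ queue with arrival rate $1/n_d$. That workload has finite mean, so (12) follows from uniform integrability.

Now let runtimes be exponential. The vector $(\beta_k)_{k<d}$ is a finite irreducible Markov chain. The server is an exponential queue whose arrival rate is modulated by this chain and whose load is below one. Its queue length has a geometric tail [19], so $\mathbb EV<\infty$.

By the law of large numbers for density-dependent chains [20], on any fixed time interval and uniformly in the initial state, the chain follows the equations
$$\dot\beta_k=-(1+\tilde a_k)(\beta_k-b_k)+(\tilde a_k-a_k)(1-b_k),\qquad\tilde a_k=\frac1{n_k}\prod_{i<k}\beta_i .$$
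By induction on $k$, their solutions converge to $(b_k)$ uniformly over $[0,1]^{d-1}$. So for each $\epsilon>0$ there is a $T$ such that, for all large $\Lambda$,
$$\mathbb E\big[\,|A(0)-\rho|\ \big|\ \text{history up to }-T\,\big]\le\epsilon .$$
Also $V(0)\le V(-T)+X$, where $X$ is the total runtime of the jobs that list this server during $(-T,0]$. The second moment of $X$ is bounded uniformly in $\Lambda$. Hence $\mathbb E[|A-\rho|V]\le\epsilon\,\mathbb EV+o(1)$, which proves (12). ∎

*Proof of Lemma 3.2.* Let $z=(R/\varphi)^\nu$. Take $n_k=4z2^{-k}$ for $k<d$, and $n_d=1+4z2^{-d}$. These sum to less than $1+4z$. From $q_k\le q_{k-1}^2/n_k$, induction gives $q_k\le2^{-k}z^{-(2^k-1)}$. Since $q_{d-1}\le1$,
$$W(\boldsymbol n)\le\frac{Rq_{d-1}^2}{4z2^{-d}}\le R\,2^{-d}z^{-(2^d-1)}=2^{-d}\varphi.\qquad∎$$

*Proof of Lemma 5.3.* Let $Q$ count the waiting jobs of $\mathcal A$ at the server. By Little's law, $\mathbb EQ=\sum_{l\in\mathcal A}\lambda_lW_l$. Match the arrivals of $\mathcal A$ to the starts of $\mathcal A$ in chronological order. This does not change $Q$, so the mean time from an arrival to its matched start is $\mathbb EQ/\sigma$.

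An arrival that finds $Q$ such jobs is matched to the $(Q+1)$-th subsequent start of $\mathcal A$. Before that start, the server must finish its current job and the jobs of the preceding $Q$ starts of $\mathcal A$. The residual runtime of the current job has time average $\rho R$. Each of the other runtimes has conditional mean one, because the scheduler is blind. Poisson arrivals see time averages, so
$$\mathbb EQ/\sigma\ge\rho R+\mathbb EQ .$$
This gives both assertions. ∎
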